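# How Far the MAP Bound for Density Matrices Can Be Moved Out of the Log Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

A density matrix can serve as a prior over all unit directions of $\mathbb R^n$. Warmuth and Kuzmin gave a Bayes rule for such priors whose total log loss exceeds that of the best direction by at most $\log n$, however long the data sequence is. The direction, however, is scored in the log domain. It is credited with a geometric mean of the eigenvalues of each likelihood matrix, whereas its probability is an arithmetic mean.

We determine how far this bound can be improved by any learner that predicts with a density matrix $W$ and receives probability $\operatorname{tr}(WL)$ on likelihood matrix $L$. If the geometric mean is replaced by the power mean of order $p\in(0,1)$, then the best additive term valid for all sequence lengths is $(n^p-1)/(p(1-p))$, up to absolute constant factors. The bound therefore stays logarithmic in $n$ exactly when $p=O(1/\log n)$. For fixed $p$ and $n\to\infty$ we find the leading constant.

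We also find the optimal bound in the probability domain. Fix $c>1$ and let the likelihood matrices have eigenvalues in $[0,1]$. As $n\to\infty$, a learner can guarantee $c$ times the log loss of the best density matrix plus
$$\Big(\frac{\pi}{e\sin(\pi/c)}+o(1)\Big)\,n^{1/c}.$$
No smaller constant is possible, even when all matrices are diagonal.

## 1. Introduction

A conventional Bayesian with a uniform prior on $n$ models has log loss within $\log n$ of the best model. The number of observations does not enter this bound. Warmuth and Kuzmin [WK09] proved a counterpart in which the models are all the unit directions $m\in\mathbb R^n$.

In their calculus, the uncertainty before trial $t$ is a density matrix $W_t$, and an observation is described by a likelihood matrix $L_t$. The posterior is proportional to $W_t\odot L_t=\exp(\log W_t+\log L_t)$. For the uniform prior, their chaining rule and MAP bound give
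$$-\sum_t\log\operatorname{tr}(W_tL_t)\;\le\;-\sum_t\log\operatorname{tr}(W_t\odot L_t)\;\le\;-\sum_t m^\top(\log L_t)\,m+\log n \tag{1.1}$$
for every $m$. The first step is the Golden–Thompson inequality. When $L_t$ describes the outcome of a quantum measurement, $\operatorname{tr}(W_tL_t)$ is the probability of that outcome in state $W_t$.

The probability of the same outcome in state $mm^\top$ is $m^\top L_tm$. Bound (1.1) credits $m$ only with $\exp(m^\top(\log L_t)m)$, which can be far smaller. Warmuth and Kuzmin identify these two quantities as an arithmetic and a geometric mean (Property OP12). In their Section 9.3 they remark that their MAP bound appears to have no simple version in the probability domain.

We study two ways of moving toward that domain. The first is to credit $m$ with the power mean $(m^\top L_t^p\,m)^{1/p}$, which rises from the geometric to the arithmetic mean as $p$ goes from 0 to 1. The second is to use the true log loss $-\log m^\top L_tm$ and multiply it by $1/p$. At $p=1$ the regret must grow with the number of trials $T$, already for diagonal matrices [OC98]. We show that for each fixed $p\in(0,1)$ the optimal additive term over all $T$ is finite and of order $n^p$, and we compute both leading constants.

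For example, on measurement outcomes a learner can ensure
$$\prod_t\operatorname{tr}(W_tL_t)\;\ge\;e^{-(\pi/e+o(1))\sqrt n}\;\max_m\prod_t(m^\top L_tm)^2,$$
and $\pi/e$ cannot be lowered.

Our work is closest to the literature on learning quantum states with log loss, whose diagonal case is Cover's portfolio problem [Cov91]. That literature treats $p=1$. Regret $O(n^2\log(n+T))$ is attainable [ZAK22, TCXL23], and Li and Tseng [LT26] show that its polynomial dependence on $n$ is optimal. In the diagonal case, Cover's algorithm gives an additive term $O(n\log T)$, and the small-loss bound of Tsai, Lin and Li [TLL23] gives $O(n\log^2T)$ for a fixed factor $1/p$. These terms are at least linear in $n$ and grow with $T$. To our knowledge, the rate $n^p$ and the two constants are new in the diagonal case as well. Trade-offs between a factor and an additive term for finitely many experts were characterized by Vovk [Vov98].

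Our updates minimize a divergence plus a loss, following [KW97, WK09]. For power means the divergence comes from $\operatorname{tr}W^{1-p}$. Allen-Zhu, Liao and Orecchia [ALO15] used this regularizer for linear losses, and its range of order $n^p$ appears in their bounds. We add a multiple of the quantum relative entropy to it, in the spirit of the hybrid regularizers of [BCL18]. Our main matrix tool is a decomposition reminiscent of the substate theorem [JRS09]. It handles noncommuting likelihoods without losing anything in the leading constant.

Section 2 collects the matrix facts we need, and Section 3 states the results. Section 4 proves the lower bounds, first with diagonal matrices and then with rotating eigensystems. Section 5 gives the decomposition, and Section 6 derives the matching updates.

## 2. Matrix Facts and Notation

Throughout, $n\ge2$, $0<p<1$, and
$$q:=1-p,\qquad \alpha:=1/q.$$
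Note that $p\alpha=\alpha-1$. Logarithms are natural. We write $X\preceq Y$ when $Y-X$ is positive semidefinite. We work with real symmetric matrices. The proofs also apply to Hermitian matrices, with two small changes that are noted where they occur.

Let $\Delta(U,V)=\operatorname{tr}(U(\log U-\log V))$ denote the relative entropy. We use the same symbol for probability vectors. The following facts are standard.

- **MF1.** If $0\preceq X\preceq Y$, then $X^p\preceq Y^p$ [Bha97].
- **MF2.** If $W\succ0$ and $L\succeq0$, then $L^p\preceq\operatorname{tr}(WL)^p\,W^{-p}$. Indeed, $W^{1/2}LW^{1/2}\preceq\operatorname{tr}(WL)I$ gives $L\preceq\operatorname{tr}(WL)W^{-1}$, and MF1 applies.
- **MF3.** Let $U,V$ be density matrices and let $E_i\succeq0$ sum to $I$. Put $r_i=\operatorname{tr}(UE_i)$ and $s_i=\operatorname{tr}(VE_i)$. Then $\Delta(U,V)\ge\Delta(r,s)$ [Lin75], and $\Delta(r,s)\ge\sum_i(\sqrt{r_i}-\sqrt{s_i})^2$.

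We call $g:(0,1]\to\mathbb R$ a *slope function* if it is continuous, nonincreasing and integrable, and tends to $\infty$ at 0. Put $F(x)=\int_0^xg$. Then $\operatorname{tr}F(V)$ is concave on density matrices, with gradient $g(V)$ at $V\succ0$. The associated Bregman divergence is
$$B_g(U,V):=\operatorname{tr}\big(F(V)-F(U)+g(V)(U-V)\big).$$
It is linear in $g$, and $g=-\log$ gives $\Delta$. Expanding $U=\sum_jy_ju_ju_j^\top$ and $V=\sum_kx_kv_kv_k^\top$ into eigendyads gives
$$B_g(U,V)=\sum_{j,k}(u_j^\top v_k)^2\int_{x_k}^{y_j}\big(g(x_k)-g(r)\big)\,dr. \tag{2.1}$$
Every summand is nonnegative. Since $F(y)\ge yF(1)$, we also have
$$B_g(U,I/n)\le nF(1/n)-F(1). \tag{2.2}$$
We write $B$ without a subscript when $g(x)=x^{-p}$. In that case (2.2) reads $B(U,I/n)\le\alpha(n^p-1)$.

## 3. MAP Bounds Outside the Log Domain

In each trial the learner chooses a density matrix $W_t$ based on the past. It then receives a nonzero matrix $L_t\succeq0$.

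Let $R_p(n)$ be the infimum of all $R$ for which some learner guarantees
$$\prod_{t=1}^T\operatorname{tr}(W_tL_t)\;\ge\;e^{-R}\prod_{t=1}^T(m^\top L_t^p\,m)^{1/p} \tag{3.1}$$
for all $T$, all sequences $(L_t)$ and all unit $m$. We call this the *power mean game*.

Let $A_p(n)$ be the infimum of all $A$ for which some learner guarantees
$$\prod_{t=1}^T\operatorname{tr}(W_tL_t)\;\ge\;e^{-A}\prod_{t=1}^T(m^\top L_t\,m)^{1/p} \tag{3.2}$$
for all $T$, all sequences with $L_t\preceq I$, and all unit $m$. We call this the *probability game*. In this game $L_t\preceq L_t^p$, so $A_p(n)\le R_p(n)$.

Define
$$\gamma_p:=\max_{z>0}\frac{\log(1+z^\alpha)}{z}.$$
The inequality $1+z^\alpha\le(1+z)^\alpha$ shows that $\gamma_p\le\alpha$.

**Theorem 1.** *For fixed $p\in(0,1)$,*
$$\lim_{n\to\infty}\frac{A_p(n)}{n^p}=\frac{\pi}{e\sin\pi p},\qquad\lim_{n\to\infty}\frac{R_p(n)}{n^p}=\frac{\gamma_p}{p}.$$
*The limits are unchanged if the $L_t$ must be diagonal. They are also unchanged if the dyad $mm^\top$ is replaced by an arbitrary density matrix.*

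For $p=1/2$ the two limits are approximately $1.156$ and $1.609$.

**Theorem 2.** *There are absolute constants $C_1,C_2>0$ such that for all $n\ge2$ and all $p\in(0,1)$,*
$$C_1\,\frac{n^p-1}{p(1-p)}\;\le\;A_p(n)\;\le\;R_p(n)\;\le\;C_2\,\frac{n^p-1}{p(1-p)}.$$

As $p\to0$, this rate tends to the $\log n$ of (1.1). If $p$ varies with $n\to\infty$, then the rate is $O(\log n)$ if and only if $p\log n$ stays bounded.

Since $\operatorname{tr}(W\odot L)\le\operatorname{tr}(WL)$, the lower bounds also hold for a learner scored with $\odot$. The upper bounds concern the score $\operatorname{tr}(WL)$.

The constant for the probability game comes from the function
$$h(u):=1-(1-u)^{1/p}\quad(0\le u\le1),\qquad h(u):=1\quad(u\ge1).$$
It is concave and nondecreasing, and $h(u)\le u/p$. The substitution $1-u=y^p$ gives
$$\int_0^1h(u)^{-p}\,du=p\int_0^1y^{p-1}(1-y)^{-p}\,dy=\frac{\pi p}{\sin\pi p}. \tag{3.3}$$

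## 4. Lower Bounds

Fix a learner with a finite guarantee in one of the two games. The *score* of $m$ is the product on the right of (3.1) or (3.2). When this score is positive, the *regret* against $m$ is the logarithm of the score divided by the learner's product. The guarantee bounds this regret at all times.

### 4.1 Forcing the Prediction

Our adversary settles on $m$ gradually. Suppose it has decided that $m$ has little weight in some subspace. It can then force the learner to give that subspace little weight too.

Put $H(u)=h(u)$ in the probability game and $H(u)=u$ in the power mean game.

**Lemma 3.** *Let $\mathcal M$ be a nonempty set of unit vectors with positive score so far. Let $P_1,\dots,P_l$ be projection matrices with $m^\top P_jm\le u_j\le1$ for all $m\in\mathcal M$, and let $\eta>0$. After finitely many further trials, the adversary can reach a prediction $W$ with*
$$\operatorname{tr}(WP_j)\le H(u_j)+\eta\quad\text{for all }j.$$
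*These trials use matrices of the form $I-\lambda P_j$. For every $m\in\mathcal M$ they keep the score positive and do not decrease the regret.*

*Proof.* Suppose the current prediction violates the condition for some pair $(P,u)$. Then $H(u)+\eta<1$, so $u<1$.

In the probability game, play $I-P$. The regret against each $m\in\mathcal M$ grows by at least
$$\log\frac{1-h(u)}{1-h(u)-\eta}>0.$$
In the power mean game, play $I-\lambda P$. The regret grows by at least
$$\tfrac1p\log\big(1-u(1-(1-\lambda)^p)\big)-\log\big(1-\lambda(u+\eta)\big)=\lambda\eta+O(\lambda^2).$$
This is positive for a small $\lambda>0$ that depends only on $p$, $u$ and $\eta$.

Thus every violation adds at least a fixed positive amount to the regret. The regret is bounded, so the process stops. ∎

In the constructions below, $\mathcal M$ is the set of all vectors that can still result from completing the construction. These sets are nested. A gain secured against all of $\mathcal M$ therefore counts against the final $m$.

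### 4.2 The Conventional Case

We prove the lower bounds of Theorem 1 using only diagonal likelihoods. Fix $z>0$ and $\eta\in(0,1)$. Starting from $u_1=1$, put
$$w_j=\frac{H(u_j)+\eta}{(1-\eta)n},\qquad\mu_j=z\,w_j^p,\qquad u_{j+1}=u_j-\mu_j.$$
Continue as long as $\mu_j<u_j$, and let $k$ be the number of steps taken. All $\mu_j$ are of order $n^{-p}$. Hence
$$\frac{kz}{((1-\eta)n)^p}=\sum_{j\le k}\frac{\mu_j}{(H(u_j)+\eta)^p}\;\longrightarrow\;\int_0^1\frac{du}{(H(u)+\eta)^p} \tag{4.1}$$
as $n\to\infty$, by convergence of Riemann sums. In particular, $k+1\le\eta n$ for large $n$.

The adversary selects distinct coordinates $i_1,\dots,i_{k+1}$ one at a time. Its final direction is
$$m=\sum_{j\le k}\sqrt{\mu_j}\,e_{i_j}+\sqrt{u_{k+1}}\,e_{i_{k+1}}.$$
Before step $j\le k$, let $P$ project onto the unselected coordinates. Every candidate $m$ has $m^\top Pm=u_j$. Use Lemma 3 to force $\operatorname{tr}(WP)\le H(u_j)+\eta$. At least $(1-\eta)n$ coordinates are unselected, so one of them has $W_{ii}\le w_j$. Select this $i$ as $i_j$.

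*Probability game.* Take $z=e$ and play $L=e_ie_i^\top$. The regret grows by at least
$$\tfrac1p\log\mu_j-\log w_j=\tfrac1p.$$
The total is at least $k/p$. Apply (4.1), let $\eta\to0$, and use (3.3). This gives
$$\liminf_{n\to\infty}\frac{A_p(n)}{n^p}\ge\frac1{ep}\int_0^1h(u)^{-p}\,du=\frac{\pi}{e\sin\pi p}.$$

*Power mean game.* Play $L=I+(\lambda-1)e_ie_i^\top$ with $\lambda=z^\alpha/w_j$. Then $\operatorname{tr}(WL)\le1+z^\alpha$, while
$$m^\top L^pm=1-\mu_j+z^\alpha\ge(1-\mu_j)(1+z^\alpha).$$
The regret grows by at least $\frac qp\log(1+z^\alpha)-O(n^{-p})$. Choose $z$ to attain $\gamma_p$, apply (4.1), and let $\eta\to0$. Since $\int_0^1u^{-p}du=1/q$, we obtain $\liminf R_p(n)/n^p\ge\gamma_p/p$.

We also need a cruder bound that holds for all $n$ and $p$:
$$A_p(n)\ge\frac{n^p-1}{12p}. \tag{4.2}$$
A single trial on a coordinate of weight at most $1/n$ gives $A_p(n)\ge\log n$. This suffices when $n^p\le8$, because $(n^p-1)/p\le n^p\log n$.

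Otherwise let $k=\lfloor n^p/4\rfloor\ge n^p/8$. Play $k$ distinct basis dyads, each time choosing one whose current weight is at most $2/n$. Let $m$ have entries $k^{-1/2}$ on these coordinates. Each trial adds at least $\log(n/2)-\frac1p\log k\ge\frac1p\log2$ to the regret, and (4.2) follows.

### 4.3 The Generalized Case

Bound (4.2) proves the lower bound of Theorem 2 when $q\ge1/100$. Now assume $q<1/100$. The adversary of Section 4.2 uses each coordinate once. By rotating the eigensystem, it can reuse the same subspace at about $1/q$ different scales.

Let $d=\min\{n,\lceil2n^q\rceil\}$ and $k=\lfloor n/d\rfloor$. Then
$$k\ge n^p/6,\qquad d\ge2k^{q/p}. \tag{4.3}$$
The first inequality follows from $k\ge n/(2d)$ and $d\le3n^q$. The second is clear if $d=n$, and otherwise follows from $k\le n^p$.

Choose $k$ mutually orthogonal subspaces of dimension $d$, which we call blocks. Put $N=\lfloor1/(40q)\rfloor$ and $\theta_j=100^{-j}$. In each block the adversary starts from a unit vector $v_0$ and builds
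$$v_j=\cos\theta_j\,v_{j-1}+\sin\theta_j\,z_j\qquad(1\le j\le N),$$
where $z_j$ is a unit vector of the block orthogonal to $v_{j-1}$. The final $m$ is $k^{-1/2}$ times the sum of the $k$ vectors $v_N$. Whatever the later choices are,
$$\|v_N-v_j\|\le\theta_j/99,\qquad\|v_N-v_{j-1}\|\le100\,\theta_j/99.$$

Consider step $j$ in one block. Write $v=v_{j-1}$, $\theta=\theta_j$ and $\beta=1/(d-1)$. Let $P$ project onto the orthogonal complement of $v$ within the block. Every candidate satisfies $m^\top Pm\le(100/99)^2\theta^2/k$ and $(m^\top v)^2\le1/k$. Since $h(u)\le u/0.99$, Lemma 3 with a small $\eta$ forces
$$\operatorname{tr}(WP)\le1.1\,\theta^2/k,\qquad v^\top Wv\le1.1/k.$$

Choose $z_j$ in the range of $P$ with $z_j^\top Wz_j\le1.1\,\beta\theta^2/k$. Choose its sign so that $z_j^\top Wv\le0$ (in the complex case, the real part). Play the dyad $L=xx^\top/\|x\|^2$, where $x=z_j+\beta\theta v$. Since $1\le\|x\|\le1.0001$, the learner receives
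$$\operatorname{tr}(WL)\le1.1\,\beta(1+\beta)\theta^2/k.$$

On the other hand, $x^\top v_j=\sin\theta+\beta\theta\cos\theta\ge(1+\beta)\theta\cos\theta$. Therefore
$$\frac{x^\top v_N}{\|x\|}\ge\frac{(1+\beta)\theta\cos\theta}{\|x\|}-\frac\theta{99}\ge0.98\,(1+\beta)\theta.$$
Every remaining candidate thus has $m^\top Lm\ge y:=0.96\,(1+\beta)^2\theta^2/k$. Using $(1+\beta)/\beta=d$ and (4.3), we find that the regret grows by at least
$$\log\frac{y}{\operatorname{tr}(WL)}+\frac qp\log y\;\ge\;\log\frac{0.87\,d}{k^{q/p}}+\frac qp\log(0.96\,\theta^2)\;\ge\;\log1.74-10qj\;\ge\;0.3.$$

There are $kN$ steps, and $N\ge1/(80q)$. Hence $A_p(n)\ge n^p/(1600q)$. This completes the lower bound of Theorem 2.

## 5. Splitting a Density Matrix

The upper bounds compare a new density matrix $U$ with the current one, $V$. For probability vectors, we would separate the coordinates on which $U$ is much larger than $V$ from the others. The next lemma does this without a common eigensystem.

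**Lemma 4.** *Let $0<\delta<1$ and $M\ge1$. Let $g$ be a positive slope function with $g(y)\le\delta g(x)$ whenever $Mx\le y\le1$. Put $K=50M/\delta^3$. For density matrices $U$ and $V\succ0$ there is an $S\succeq0$ such that*
$$U\preceq\delta KV+(1-\delta)S,\qquad\operatorname{tr}(g(V)S)\le(1-\delta)^{-4}B_g(U,V).$$
*In particular, if $X\succeq0$ and $\operatorname{tr}(UX)>K\operatorname{tr}(VX)$, then $\operatorname{tr}(UX)\le\operatorname{tr}(SX)$.*

*Proof.* For integers $a\ge0$, let $P_a$ and $Q_a$ be the spectral projections of $V$ and $U$ for the interval $(2^{-a-1},2^{-a}]$. Choose the integer $N$ with $M/\delta\le2^N<2M/\delta$. Write $U^{1/2}=E+G$, where
$$E=\sum_{a-b\le N}P_aQ_bU^{1/2},\qquad G=\sum_{a-b>N}P_aQ_bU^{1/2}.$$

Fix the difference $d=a-b$. The corresponding matrices $V^{-1/2}P_aQ_bU^{1/2}$ have mutually orthogonal column spaces and mutually orthogonal row spaces. Each has operator norm at most $2^{(d+1)/2}$, and hence so does their sum. Summing over $d\le N$ gives $\|V^{-1/2}E\|\le5\cdot2^{N/2}$. Therefore
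$$EE^\top\preceq25\cdot2^NV\preceq\delta^2KV.$$
Put $S=GG^\top/(1-\delta)^2$. The first claim now follows from
$$U=(E+G)(E+G)^\top\preceq\frac{EE^\top}{\delta}+\frac{GG^\top}{1-\delta}.$$

In the notation of (2.1),
$$\operatorname{tr}(g(V)GG^\top)=\sum(u_j^\top v_k)^2\,y_j\,g(x_k),$$
where the sum runs over the pairs whose intervals satisfy $a-b>N$. Each such pair has $y_j/x_k>2^N\ge M/\delta$. Its integral in (2.1) is therefore at least
$$(y_j-Mx_k)(1-\delta)g(x_k)\ge(1-\delta)^2y_j\,g(x_k).$$
The remaining summands of (2.1) are nonnegative, which proves the second claim. ∎

## 6. Updates That Attain the Lower Bounds

### 6.1 Deriving the Update

The Bayes rule of [WK09] minimizes $\Delta(U,V_t)-\operatorname{tr}(U\log L_t)$ over density matrices $U$. We change both terms. Given a prior $V_1\succ0$ and nonzero matrices $X_t\succeq0$, let
$$V_{t+1}\in\operatorname*{arg\,min}_{U\text{ density matrix}}\Big(B_g(U,V_t)-\tfrac1p\log\operatorname{tr}(UX_t)\Big). \tag{6.1}$$
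The usual telescoping argument reduces the analysis to a single trial.

**Lemma 5.** *For a slope function $g$, the minimizers in (6.1) exist and are strictly positive definite. Suppose the numbers $w_t>0$ satisfy*
$$\tfrac1p\log\operatorname{tr}(UX_t)-\log w_t\le B_g(U,V_t)$$
*for all $t$ and all density matrices $U$. Then for all $T$ and $U$,*
$$\sum_{t=1}^T\Big(\tfrac1p\log\operatorname{tr}(UX_t)-\log w_t\Big)\le B_g(U,V_1).$$

*Proof.* The objective is lower semicontinuous on a compact set and finite at $V_t$, so it has a minimizer. Suppose a minimizer $U$ is singular, and replace it by $(1-\lambda)U+\lambda I/n$. The objective drops by at least $F(\lambda/n)-O(\lambda)$. This is positive for small $\lambda$ because $g(0+)=\infty$, a contradiction.

The function
$$\phi(U)=B_g(U,V_t)-B_g(U,V_{t+1})-\tfrac1p\log\operatorname{tr}(UX_t)$$
is convex, since the difference of the two divergences is affine. Its derivative at $V_{t+1}$ vanishes in every direction of trace zero. Hence $\phi(U)\ge\phi(V_{t+1})\ge-\log w_t$. Now sum over $t$ and use $B_g\ge0$. ∎

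### 6.2 Power Means

Fix $\delta\in(0,1)$ and put
$$a=\frac{q\,\gamma_p}{p(1-\delta)^4},\qquad b=\alpha\,(50/\delta^4)^\alpha.$$

**Lemma 6.** *For density matrices $U$ and $V\succ0$ and any nonzero $L\succeq0$,*
$$\tfrac1p\log\operatorname{tr}(UL^p)-\log\operatorname{tr}(VL)\le a\,B(U,V)+b\,\Delta(U,V).$$

The supremum of the left side over $L$ is the measured Rényi divergence of order $\alpha$ [BFT17], although the proof does not use this fact.

*Proof.* Scale $L=\sum_i\ell_ix_ix_i^\top$ so that $\operatorname{tr}(VL)=1$. Put $r_i=x_i^\top Ux_i$, $s_i=x_i^\top Vx_i$ and $\xi_i=r_i/s_i$. Apply Lemma 4 with $g(x)=x^{-p}$ and $M=\delta^{-1/p}$. Let $Z=(1-\delta)^{-4}B(U,V)$ and $J=\{i:\xi_i>K\}$.

We first treat the indices in $J$. Let $L_J=\sum_{i\in J}\ell_ix_ix_i^\top$ and $\mu=\operatorname{tr}(VL_J)$. By Lemma 4 and MF2,
$$\sum_{i\in J}r_i\ell_i^p\le\operatorname{tr}(SL_J^p)\le\mu^p\operatorname{tr}(SV^{-p})\le\mu^pZ.$$

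For the other indices, Hölder's inequality gives
$$\sum_{i\notin J}r_i\ell_i^p\le(1-\mu)^p\,Y,\qquad\text{where }Y^\alpha=\sum_{i\notin J}s_i\xi_i^\alpha.$$
For $0\le\xi\le K$ we have
$$\xi^\alpha\le1+\alpha(\xi-1)+\alpha(\alpha-1)K^{\alpha-1}(\xi\log\xi-\xi+1).$$
Indeed, the two sides agree to first order at $\xi=1$, and the right side has the larger second derivative on $(0,K]$. The right side is also positive for $\xi>K$, so we may sum it over all $i$ with weights $s_i$. Since $\alpha K^{\alpha-1}=\alpha(50^p\delta^{-1-3p})^\alpha\le b$, MF3 yields
$$Y^\alpha\le1+(\alpha-1)\,b\,\Delta(U,V).$$

A second use of Hölder's inequality gives
$$\operatorname{tr}(UL^p)\le(1-\mu)^pY+\mu^pZ\le(Y^\alpha+Z^\alpha)^{1/\alpha}.$$
Since $p\alpha=\alpha-1=p/q$, we conclude that
$$\tfrac1p\log\operatorname{tr}(UL^p)\le\tfrac qp\log(1+Z^\alpha)+b\,\Delta(U,V)\le\tfrac qp\gamma_pZ+b\,\Delta(U,V).\qquad∎$$

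Run (6.1) with $g(x)=ax^{-p}-b\log x$ and $X_t=L_t^p$, and predict with $W_t=V_t$. Lemmas 5 and 6 give the following MAP bound for every prior $V_1\succ0$ and every density matrix $U$:
$$-\sum_t\log\operatorname{tr}(W_tL_t)\le-\frac1p\sum_t\log\operatorname{tr}(UL_t^p)+a\,B(U,V_1)+b\,\Delta(U,V_1). \tag{6.2}$$
For a dyad $U=mm^\top$, the two prior terms are
$$B(U,V_1)=m^\top V_1^{-p}m+\alpha\big(p\operatorname{tr}V_1^q-1\big),\qquad\Delta(U,V_1)=-m^\top(\log V_1)\,m. \tag{6.3}$$
For the uniform prior and any $U$, (2.2) bounds the additive term in (6.2) by
$$\frac{\gamma_p}{(1-\delta)^4}\cdot\frac{n^p-1}{p}+b\log n. \tag{6.4}$$
Divide by $n^p$, let $n\to\infty$, and then let $\delta\to0$. This proves the upper bound on $R_p$ in Theorem 1.

### 6.3 The Probability Domain

In the probability game, Lemma 3 leaves the learner room to put weight $h(u)\ge u$ on a subspace of weight $u$. To reach the optimal constant we use this room to raise the small eigenvalues of the prediction.

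**Lemma 7.** *For every density matrix $V$ there is a density matrix $V^\circ$, diagonal in an eigensystem of $V$, such that $V^\circ\succeq h(nV)/n$ and*
$$\operatorname{tr}(V^\circ L)\ge\operatorname{tr}(VL)^{1/p}\quad\text{for all }0\preceq L\preceq I.$$

*Proof.* Let $x_i$ be the eigenvalues of $V$, and write $x(J)=\sum_{i\in J}x_i$. By Jensen's inequality and $h(0)=0$, the vector $w_i=h(nx_i)/n$ satisfies
$$w(J)\le h(x(J))\quad\text{for all }J\subseteq\{1,\dots,n\}.$$
Raise the coordinates of $w$ one at a time, as far as these constraints allow. Afterwards every index lies in a set whose constraint is tight.

The function $J\mapsto h(x(J))$ is submodular because $h$ is concave. Hence a union of tight sets is tight, and $\sum_iw_i=h(1)=1$. The constraint for the complement of $J$ now says that $w(J)\ge x(J)^{1/p}$.

Let $V^\circ$ have the eigenvalues $w_i$. Let $\ell_i\in[0,1]$ be the diagonal entries of $L$ in the chosen eigensystem, and put $J_r=\{i:\ell_i>r\}$. By Jensen's inequality,
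$$\operatorname{tr}(V^\circ L)=\int_0^1w(J_r)\,dr\ge\int_0^1x(J_r)^{1/p}\,dr\ge\operatorname{tr}(VL)^{1/p}.\qquad∎$$

Fix $\delta\in(0,1)$. When the current parameter is $V\succ0$, the learner predicts with
$$W=\delta V+(1-\delta)V^\circ.$$
Put $\omega(x)=\delta x+(1-\delta)h(nx)/n$ and $f=\omega^{-p}$. Then $f$ is a positive slope function, and $W^{-p}\preceq f(V)$. Since $\delta x\le\omega(x)\le x/p$, Lemma 4 applies to $f$ with $M=\delta^{-1-1/p}/p$. The resulting $K$ does not depend on $n$.

**Lemma 8.** *There is a $b'$, depending only on $p$ and $\delta$, such that for every density matrix $U$ and every nonzero $L$ with $0\preceq L\preceq I$,*
$$\tfrac1p\log\operatorname{tr}(UL)-\log\operatorname{tr}(WL)\le\frac{B_f(U,V)}{ep(1-\delta)^4}+b'\Delta(U,V).$$

*Proof.* Write $r=\operatorname{tr}(UL)$, $s=\operatorname{tr}(VL)$ and $w=\operatorname{tr}(WL)$. The left side equals $\frac1p\log(r/w^p)$, so we may assume that $r>w^p$. Lemma 7 gives
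$$w\ge\delta s+(1-\delta)s^{1/p}. \tag{6.5}$$

Suppose first that $r>Ks$. Put $Z=(1-\delta)^{-4}B_f(U,V)$. By Lemma 4 and MF2,
$$r\le\operatorname{tr}(SL)\le\operatorname{tr}(SL^p)\le w^p\operatorname{tr}(SW^{-p})\le w^pZ.$$
The left side is then at most $\frac1p\log Z\le Z/(ep)$.

Now suppose that $r\le Ks$. Then $Ks>w^p\ge(\delta s)^p$, so $s\ge s_0:=(\delta/K)^\alpha$. Since $r\le1$ and $w\ge s^{1/p}$, the left side is at most
$$\tfrac1p\log\tfrac1s\le\frac{1-s}{p\,s_0}.$$
By (6.5) and concavity, $r>\delta s^p+(1-\delta)s$. Thus $s<1$, and
$$r-s\ge\delta s^p(1-s^q)\ge\delta s_0q\,(1-s).$$
Applying MF3 to the pair $L$, $I-L$ gives
$$\Delta(U,V)\ge\big(\sqrt{1-s}-\sqrt{1-r}\big)^2\ge\frac{(r-s)^2}{4(1-s)}\ge\frac{(\delta s_0q)^2}{4}(1-s).$$
So $b'=4/(p\,\delta^2q^2s_0^3)$ suffices. ∎

Run (6.1) from $V_1=I/n$, with $X_t=L_t$ and
$$g=\frac{f}{ep(1-\delta)^4}-b'\log.$$
By (2.2) and (3.3),
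$$B_f(U,I/n)\le\int_0^1f(u/n)\,du\le\frac{n^p}{(1-\delta)^p}\cdot\frac{\pi p}{\sin\pi p}.$$
Lemmas 5 and 8 therefore bound the regret against every density matrix by
$$\frac{\pi}{e\sin\pi p}\cdot\frac{n^p}{(1-\delta)^{4+p}}+b'\log n.$$
Divide by $n^p$, let $n\to\infty$, and then let $\delta\to0$. This completes the proof of Theorem 1.

### 6.4 A Bound for All Exponents

It remains to prove the upper bound of Theorem 2. Take $\delta=1/2$ in Section 6.2, so that $a\le16/p$ and $b=\alpha\,800^\alpha$. Then (6.4) gives
$$R_p(n)\le16\,\alpha\,\frac{n^p-1}{p}+\alpha\,800^\alpha\log n.$$
This suffices for $p\le1/2$, because $\log n\le(n^p-1)/p$. For $p>1/2$ the claimed rate is of order $\alpha n^p$, so the same bound suffices if $800^\alpha\le n^{1/4}$.

In the remaining case we have $p>1/2$ and $n^q<800^4$. Here $n$ and $n^p$ differ by a bounded factor, so it is enough to prove $R_p(n)=O(\alpha n)$. We do this by mixing learners whose priors are close to dyads.

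Put $\zeta=800^{-2\alpha}$. Choose a $\sqrt\zeta$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(3/\sqrt\zeta)^n$ (in the complex case, the exponent is $2n$). For each $v\in\mathcal N$, run the learner of Section 6.2 with the prior
$$V_1=(1-\zeta)\,vv^\top+\frac{\zeta}{n-1}\,(I-vv^\top).$$
Given $m$, pick $v\in\mathcal N$ with $\|m-v\|^2\le\zeta$. The component of $m$ orthogonal to $v$ has squared length at most $\zeta$. By (6.3) and $V_1^{-p}\preceq V_1^{-1}$,
$$B(mm^\top,V_1)\le2+n+\alpha n,\qquad\Delta(mm^\top,V_1)\le\zeta\big(2+\log(n/\zeta)\big).$$
By (6.2), the regret of this learner against $m$ is at most
$$32(2+n+\alpha n)+\alpha\,800^{-\alpha}\big(2+\log n+2\alpha\log800\big)=O(\alpha n).$$

Finally, average the predictions of these learners, weighting them by the conventional Bayes rule with a uniform prior on $\mathcal N$. Since $\operatorname{tr}(WL)$ is linear in $W$, the product of the mixture's probabilities is the average of the individual products. Mixing therefore adds at most $\log|\mathcal N|=O(\alpha n)$ to the regret. This completes the proof of Theorem 2.

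## 7. Conclusions

The log domain is essential to the $\log n$ in the MAP bound of [WK09]. Any fixed step toward the probability domain costs a power of the dimension, whatever update is used. Independence of the number of trials is more robust, since it survives for every $p<1$.

For fixed $p$, diagonal likelihoods already force the leading term. By Lemma 4, an unknown eigensystem affects only lower order terms.

Several questions remain. We have not determined the leading constants when $p$ varies with $n$, and our constant $C_2$ is very large. The upper bound of Theorem 2 is proved against dyads, and its net argument does not cover arbitrary density matrices as $p\to1$. That argument also uses exponentially many learners, whereas the parameter update behind Theorem 1 is one convex problem per trial. It would be useful to have a single update that attains the rate of Theorem 2 over the whole range.
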